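# Limits of Greedy Search for Linear Measurement Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Greedy equivalence search (GES) works for fully observed Gaussian Bayes nets because nested models are always joined by a chain that adds one parameter at a time. Silva, Scheines, Glymour and Spirtes proposed extending such a search to measurement models. We show that the chain property fails there by an unbounded margin. We construct two nested linear Gaussian models, each with three latents and $N$ indicators, whose dimensions differ by $N-6$. Every linear DAG model between them, with any number of latents, entails the same equality constraints as one of the two.

We then determine how large the search operators must be to remove all local optima among fitting models. Here we assume a known number $k\ge2$ of freely correlated latents, arbitrary cross-loadings, uncorrelated errors, generic parameters and the Anderson–Rubin rank condition. With free passage between equivalent graphs, operators changing $2\lfloor k/2\rfloor-1$ edges are sufficient and in the worst case necessary, except that $k=3$ requires three. If each latent has two pure indicators, three edges suffice for every $k$, which gives a point-wise consistent greedy search.

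**Keywords:** Measurement models, greedy equivalence search, Meek's conjecture, latent variables, lower bounds

## 1. What we will prove

Silva et al. (2006) learn a linear latent variable model in two stages. Tetrad constraints select a pure measurement model, and GES then searches for the structure among its latents. They list as an open problem a GES-like search for the first stage as well. The difficulty they anticipate is finding a consistent score.

GES needs more than a score. Its correctness rests on the conjecture of Meek (1997), proved by Chickering (2002). If one DAG model contains another, the smaller can be turned into the larger by single edge additions and changes within an equivalence class. Hence a model that fits but is too large can always be improved by one deletion. We ask how much of this survives for measurement models, and give three answers.

1. **Additions and deletions are not enough** (Theorem 4). There is a true model with three latents and many pure indicators, and a wrong model that fits it exactly with $N-6$ extra dimensions. Up to equivalence, no linear latent variable DAG lies strictly between them. The wrong model cannot be improved by deleting any number of edges from any DAG equivalent to it.

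2. **With pure indicators, one more operator is enough** (Theorem 5 and Corollary 6). It adds one edge and deletes two.

3. **Without pure indicators, no bounded operator is enough** (Theorem 7). We find the exact size required for each number of latents.

The first result allows arbitrary DAGs as competitors. The other two concern search over graphs with the correct number of latents and no correlated errors, under assumptions H1–H3 of Section 4. The negative results exhibit local optima. They do not assert that every starting point or every rule for choosing moves leads to one.

## 2. An illustrative example

Take three clusters $B_1,B_2,B_3$ of $m$ indicators each, and three further indicators $a_1,a_2,a_3$. Thus $N=3m+3$. Put $J_i=B_i\cup\{a_i\}$. The table defines two graphs, each with three freely correlated latents.

| Indicators | Parents in $T_m$ | Parents in $A_m$ |
|---|---|---|
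| $B_1$ | $L_1$ | $K_2,K_3$ |
| $B_2$ | $L_2$ | $K_1,K_3$ |
| $B_3$ | $L_3$ | $K_1,K_2$ |
| $a_i$ | $L_1,L_2,L_3$ | those of $B_i$ |

Let $T_m$ be true. This is a favorable case for BuildPureClusters, the procedure of Silva et al., since removing three indicators leaves a pure model.

View each row of loadings as a point in the projective plane. Each cluster is then a single point. A choice of three latents is a choice of triangle, and an edge is missing when an indicator lies on the side opposite that latent. The true triangle has the clusters as its corners. The three lines joining $B_i$ to $a_i$ form a second triangle, which gives $A_m$. So $A_m$ fits exactly.

A search that has reached $A_m$ has not yet expressed the fact that each cluster is one point. To do so it must put a cluster at a corner. This requires giving up one of the three lines, although all three express true constraints. Extra latents might seem to offer a way around this, and the main work is to prove that they do not.

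## 3. Related work

Chickering (2002) and Castelo and Kočka (2003) explain the success of greedy search through the inclusion order of fully observed DAG models. For covariance structure models, MacCallum (1986) found by simulation that stepwise specification searches often miss the generating model.

Most later work on the problem of Silva et al. is constraint based. Silva (2010) retains some impure indicators, and Huang et al. (2022) and Dong et al. (2024) use general rank constraints. Ng et al. (2024) give consistent scores and exact searches under structural assumptions. Closest to our positive result, Dong et al. (2025) give a consistent greedy search for a class of models in which groups of latents have enough pure children. We know of no earlier unbounded gap in the inclusion order of linear latent variable models, and no tight bound on the size of search operators.

Several of our tools are classical. Uniqueness of the error variances is due to Anderson and Rubin (1956). Choosing a sparse loading matrix is a sparsest basis problem, for which Coleman and Pothen (1986) use the exchange of whole basis vectors. Such an exchange can alter a number of edges proportional to $N$, whereas our bounds do not depend on $N$. The simplex picture and Lemma 9 come from transversal matroid theory (Bondy and Welsh, 1971; Brylawski, 1975). The array $g$ in Appendix A.3 is the relative gain array of Bristol (1966). Lemma 10 is a three-factor analogue of the lemma by which Silva et al. obtain a separating vertex from tetrad constraints.

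## 4. Notation, assumptions and definitions

Let $\mathbf O$ be a set of $N$ indicators. In a *linear DAG* $G$ over $\mathbf O$ and any set of latents, each variable is a linear function of its parents plus an independent Gaussian error of positive variance. Let $M(G)$ be the set of resulting covariance matrices of $\mathbf O$. Its Zariski closure $V(G)$ is an irreducible variety defined over $\mathbb Q$, and we call its dimension $\dim G$.

**Definition 1 (Equivalence and fit)** *Two DAGs are equivalent if they have the same $V(G)$, that is, they entail the same polynomial equality constraints. Given the population covariance $\Sigma^*$, a DAG fits if $\Sigma^*\in M(G)$. It fits in the limit if $\Sigma^*$ is in the Euclidean closure of $M(G)$.*

By irreducibility, a subgraph of $G$ with the same dimension is equivalent to $G$.

**Definition 2 (Loading graph)** *A $k$-latent loading graph $A$ has a complete DAG on $k$ latents, some edges from latents to indicators, and no other edges. Its zero set $Z_i$ consists of the indicators that are not children of latent $i$. An indicator is pure if it has exactly one parent.*

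We identify loading graphs that differ only in the order of their latents. The members of $M(A)$ are the matrices $\Lambda\Phi\Lambda^\top+D$, where $\Phi$ is positive definite, $D$ is positive diagonal, and column $i$ of $\Lambda$ vanishes on $Z_i$.

We assume the following.

**H1** The data are i.i.d. Gaussian with covariance $\Sigma^*=\Lambda^*\Phi^*\Lambda^{*\top}+D^*$, generated by a $k$-latent loading graph $T$.

**H2** The free entries of $\Lambda^*,\Phi^*,D^*$ are *generic*, meaning algebraically independent over $\mathbb Q$.

**H3** After deletion of any row, $\Lambda^*$ still contains two disjoint nonsingular $k\times k$ submatrices.

H2 holds for almost all parameters. It implies $V(T)\subseteq V(G)$ whenever $\Sigma^*\in V(G)$. H3 is the Anderson–Rubin condition, and it holds when each latent has three pure indicators.

**Definition 3 (Move)** *A move of size $r$ replaces a $k$-latent loading graph by an equivalent one, and then adds or deletes at most $r$ edges into indicators in total. It is improving if the result fits in the limit and has smaller dimension.*

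## 5. A gap between nested models

**Theorem 4** *Let $m\ge8$, and let $\Sigma^*$ be generic for $T_m$. Then $A_m$ fits and $\dim A_m-\dim T_m=N-6$. Let $G$ be any linear DAG that fits in the limit and has $V(G)\subseteq V(A_m)$.*

1. *$G$ is equivalent to $T_m$ or to $A_m$.*
2. *If $G$ is a subgraph of a DAG equivalent to $A_m$, then $G$ is equivalent to $A_m$.*

Here $G$ may have any number of latents, any structure among them, correlated errors and edges between indicators.

Part 1 concerns the models themselves, so no change of graphical representation restores Meek's property. For part 2, consider a score that prefers fitting models, and among these prefers smaller dimension. Adding edges cannot lower the dimension. Deleting edges either loses the fit or stays in the class of $A_m$. That class is therefore a local optimum among all linear latent variable DAGs, under any operators that only add edges or only delete them.

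Proofs are in Appendix A.

## 6. Operators that remove the local optima

We now search among $k$-latent loading graphs, and allow one move to combine additions with deletions.

### 6.1 With pure indicators

**Theorem 5** *Assume H1–H3, and that each latent of $T$ has at least two pure indicators. Every fitting $k$-latent loading graph other than $T$ can be changed into another fitting one by deleting one edge, or by adding one edge and deleting two at the same latent.*

No passage between equivalent graphs is needed. To turn this into a procedure, let $e(A)$ count the edges into indicators, and for sample size $n$ put

$$\mathrm{Score}_n(A)=\max\ \ell_n(\Lambda\Phi\Lambda^\top+D)-\tfrac12\,e(A)\log n .$$

Here $\ell_n$ is the Gaussian log-likelihood. The maximum is over parameters of $A$ whose entries are at most $\log n$ in absolute value, with $\Phi$ and $D$ allowed to be semidefinite. The bound excludes graphs that fit only in the limit.

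> **Algorithm ExchangeLoadings**
> Input: a sample and the number $k$
>
> 1. Let $A$ contain every edge from the $k$ latents to the indicators.
> 2. While an operation of Theorem 5 raises the score, apply any such operation to $A$.
> 3. Return $A$.

*Table 1: Greedy search for a measurement model with cross-loadings.*

**Corollary 6** *Under the assumptions of Theorem 5, ExchangeLoadings returns $T$ with probability tending to one. It makes at most $kN$ moves and examines $O(kN^3)$ graphs per move.*

This counts evaluations of the score, each of which is a nonconvex optimization. Unlike BuildPureClusters, the procedure keeps the indicators with several parents, at the price of stronger assumptions.

### 6.2 Without pure indicators

Define $r(3)=3$, and $r(k)=2\lfloor k/2\rfloor-1$ for all other $k\ge2$. For $k=2,3,4,5,6,7$ the values are $1,3,3,3,5,5$.

**Theorem 7** *Let $k\ge2$.*

1. *Under H1–H3, every fitting $k$-latent loading graph not equivalent to $T$ has an improving move of size $r(k)$ to a fitting graph.*
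2. *For each $k\ge3$ there are $k$-latent loading graphs $T\ne A$, each the only such graph in its equivalence class, with the following property. For generic parameters of $T$, H3 holds and $A$ fits, but $A$ has no improving move of size $r(k)-1$.*

Thus, for $k\ge2$, single-edge operators suffice exactly when $k=2$. The local optima in part 2 can be reached from the full loading graph by improving moves of size one: delete the absent edges one at a time.

## 7. Conclusion

A consistent score does not by itself carry the guarantee of GES over to measurement models. The search must also be able to trade one true constraint for others in a single move. Under H1–H3, pure indicators keep that trade at three edges, and without them its worst-case size is linear in the number of latents.

Some questions remain open:

- Can a rule such as always taking the largest drop in dimension avoid the local optima, using small moves only?
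- What operator size is needed when moves may also add latents or correlate errors?
- Is there a forward phase that always reaches a fitting loading graph from the empty one?

## Appendix A. Proofs

### A.1 Ranks and dimensions

For $X\subseteq\mathbf O$, let $\rho_A(X)$ be the rank of the rows $X$ of a generic loading matrix of $A$, and let $\nu_A(X)=|X|-\rho_A(X)$. We omit the subscript when $A=T$. A *coloop* of $X$ is an element whose removal lowers the rank. Removing all coloops leaves a coloop-free set with the same value of $\nu_A$. Let $W^*$ be the column space of $\Lambda^*$.

**Lemma 8** *Under H1–H3 there is a rational map $R(\Sigma)$, defined near $\Sigma^*$ and changing only diagonal entries, with the following properties for every $k$-latent loading graph $A$.*

*(a) On $M(A)$ it equals $\Lambda\Phi\Lambda^\top$ wherever it is defined. For $\Sigma\in V(A)$ near $\Sigma^*$, the matrix $R(\Sigma)$ is positive semidefinite of rank $k$, its rows $X$ have rank at most $\rho_A(X)$, and $\Sigma-R(\Sigma)$ is positive diagonal.*

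*(b) $A$ fits if and only if $W^*$ has a basis $w_1,\dots,w_k$ with $w_i$ vanishing on $Z_i$.*

*(c) If $A$ fits in the limit, then $\rho\le\rho_A$, and so $\rho(Z_i)\le k-1$. Every $k$-latent loading graph equivalent to $A$ has the same rank function. Moreover,*

$$\dim A=d_0-\sum_i\nu_A(Z_i),\qquad d_0=N+\tbinom{k+1}{2}+k(N-k).\tag{1}$$

**Proof:** For each indicator $x$, H3 gives disjoint $k$-sets $I,I'$ avoiding $x$ with $\det\Sigma^*_{I,I'}\ne0$. Define $R_{xx}$ by requiring the minor with rows $I\cup\{x\}$ and columns $I'\cup\{x\}$ to vanish. This recovers $\Lambda\Phi\Lambda^\top$ on $M(A)$. After clearing denominators, the rank bounds are polynomial identities, so they extend to $V(A)$. The rest of (a) follows by continuity.

By (a), $A$ fits exactly when $R(\Sigma^*)=\Lambda\Phi\Lambda^\top$ for some parameters of $A$. This gives (b).

Applying (a) at $\Sigma^*$ gives $\rho\le\rho_A$. Also $\rho_A(X)$ is the generic rank of the rows $X$ of $R(\Sigma)$ on $V(A)$, so it depends only on $V(A)$.

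Finally, a generic member of $M(A)$ determines, and is determined by, $D$, the column space $W$, and a positive definite form on $W$. Given $W$, column $i$ can range over a space of dimension $k-\rho_A(Z_i)$. The possible $W$ therefore form a set of dimension $\sum_i\big(N-|Z_i|-k+\rho_A(Z_i)\big)$. This proves (1). □

**Lemma 9** *(a) If $X$ is coloop-free under $\rho_A$, then $\rho_A(X)$ is the number of latents with a child in $X$.*

*(b) Suppose $A$ fits, and its zero sets are distinct, coloop-free and of rank $k-1$ under $\rho_A$. Then no other $k$-latent loading graph is equivalent to $A$.*

**Proof:** By König's theorem, the generic rank is the least number of rows and columns covering all nonzero entries. A row in a least cover is a coloop, which proves (a).

For (b), let $A'$ be equivalent to $A$, so that $\rho_{A'}=\rho_A$. By (a), some zero set of $A'$ contains $Z_i$. It equals $Z_i$, because adding any indicator to $Z_i$ raises the rank to $k$. This accounts for all $k$ zero sets of $A'$. □

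### A.2 The gap

Here $T=T_m$ and $m\ge8$. Every nonzero vector of $W^*$ has at least $m$ nonzero entries. This property persists for nearby three-dimensional subspaces.

**Lemma 10** *If a linear DAG $G$ fits in the limit and $V(G)\subseteq V(A_m)$, then $G$ has three latents $\mathbf K$ given which the indicators are mutually independent, for all parameter values.*

**Proof:** Choose generic parameters of $G$ whose covariance $\Sigma$ is close to $\Sigma^*$. By Lemma 8(a), write $\Sigma=\Lambda\Phi\Lambda^\top+D$ with three factors and with $\Phi,D$ positive definite. Let $W$ be the column space of $\Lambda$.

Consider a diagonal quadratic form with $d$ nonzero entries. Its restriction to $W^\perp$ has rank at least $d-6$. If $d<m$ the rank is exactly $d$, since $W^\perp$ projects onto any $d$ coordinates. As $m\ge8$, we obtain:

$$\text{if the restriction has rank 0 or 1, then $d$ equals that rank.}\tag{2}$$

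*Step 1: the effect of each error.* Let $\varepsilon_s$ be the error of vertex $s$, with variance $\omega_s$, and let $q_s\in\mathbb R^{\mathbf O}$ be its vector of total effects. Then $\Sigma=\sum_s\omega_sq_sq_s^\top$.

Differentiate $\Sigma=R(\Sigma)+D$ with respect to $\omega_s$. Since $R$ has constant rank, its derivative vanishes as a form on $W^\perp$. Hence $q_sq_s^\top$ agrees on $W^\perp$ with a diagonal form. By (2), that form has at most one nonzero entry. It follows that

$$q_s=\Lambda u_s+c_se_{x(s)}$$

for some $u_s\in\mathbb R^3$, scalar $c_s$ and indicator $x(s)$. Call $x$ *exceptional* if $x=x(s)$ for some $s$ with $u_s\ne0$ and $c_s\ne0$.

*Step 2: at most three indicators are exceptional.* Let $s,s'$ witness distinct exceptional indicators $x,x'$. Increase $\omega_s$ and $\omega_{s'}$ by a small $\epsilon>0$, and put

$$\Phi_\epsilon=\Phi+\epsilon(u_su_s^\top+u_{s'}u_{s'}^\top),\qquad
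\Lambda_\epsilon=\Lambda+\epsilon\,(c_se_xu_s^\top+c_{s'}e_{x'}u_{s'}^\top)\,\Phi_\epsilon^{-1}.$$

Expanding shows that the new covariance agrees with $\Lambda_\epsilon\Phi_\epsilon\Lambda_\epsilon^\top$ off the diagonal, except possibly at the pair $x,x'$. There they differ by $\epsilon^2c_sc_{s'}u_s^\top\Phi_\epsilon^{-1}u_{s'}$.

Take disjoint triples $I,I'$ avoiding $x,x'$, each with one member of every cluster. The minor with rows $I\cup\{x\}$ and columns $I'\cup\{x'\}$ vanishes in both matrices, and the cofactor of entry $(x,x')$ is nonzero. So the difference is zero. Letting $\epsilon\to0$ gives $u_s^\top\Phi^{-1}u_{s'}=0$. At most three nonzero vectors can be pairwise orthogonal under the positive definite form $\Phi^{-1}$.

*Step 3: a separating random vector.* The vector of indicators equals $\Lambda F+Y$, where

$$F=\sum_su_s\varepsilon_s,\qquad Y_x=\sum_{s:\,x(s)=x}c_s\varepsilon_s .$$

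The $Y_x$ are independent. The matrix $C=\mathrm{Cov}(Y,F)$ has nonzero rows only at exceptional indicators, and

$$\Lambda\,\mathrm{Var}(F)\Lambda^\top+\Lambda C^\top+C\Lambda^\top+\mathrm{Var}(Y)=\Lambda\Phi\Lambda^\top+D .$$

Restricting to $W^\perp$ and using (2) gives $\mathrm{Var}(Y)=D$. Multiplying by $z\in W^\perp$ then gives $C^\top z=0$. The columns of $C$ thus lie in $W$ and have at most three nonzero entries, so $C=0$. Hence $\mathrm{Var}(F)=\Phi$, and the indicators are independent given $F$, with positive conditional variances.

*Step 4: replacing $F$ by vertices.* Let $\mathbf O'$ be the set of non-exceptional indicators, and let $U=\{s:u_s\ne0\}$. For $s\in U$, the vector $q_s$ agrees with $\Lambda u_s$ on $\mathbf O'$. So the matrix of total effects from $U$ to $\mathbf O'$ has rank three.

For generic coefficients, the rank of such a matrix is the least number of vertices meeting all directed paths from the first set to the second. This is the Lindström–Gessel–Viennot lemma combined with Menger's theorem (see Sullivant et al., 2010). Let $\mathbf K=\{K_1,K_2,K_3\}$ be such a set of vertices.

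Split each path at its last vertex in $\mathbf K$. For $s\in U$ this gives $q_s|_{\mathbf O'}=\sum_j\pi_{sj}\mu_j$, where $\pi_{sj}$ is the total effect of $s$ on $K_j$ and $\mu_j$ does not depend on $s$. The $\mu_j$ must be a basis of $W|_{\mathbf O'}$, so each has at least $m-3$ nonzero entries. Every ancestor of $K_j$, including $K_j$, therefore affects several indicators and belongs to $U$. Consequently

$$(\Lambda F)|_{\mathbf O'}=\sum_j\mu_jK_j .$$

So $F$ is an invertible linear function of $\mathbf K$. No $K_j$ is an indicator, since the conditional variances are positive. The vanishing of the conditional covariances is a rational identity at generic parameters, so it holds at all parameters. □

For such a set $\mathbf K$, let $\Lambda$ now denote the regression coefficients of the indicators on $\mathbf K$. Let $\Phi=\mathrm{Var}(\mathbf K)$, and let $D$ hold the residual variances. The entries of $\Lambda$ that are not identically zero define a loading graph $A^G$, with $M(G)\subseteq M(A^G)$.

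**Lemma 11** *Let the indicators of $G$ be mutually independent given three latents $\mathbf K$, for all parameters.*

*(a) Any one entry of $\Lambda$ can be multiplied by any $t\ne0$, by a change of parameters that fixes the other entries and $D$.*

*(b) There is a set $E$ of at most three indicators such that, for $x\notin E$, the entries of row $x$ and $D_{xx}$ can be rescaled separately while $\Phi$ and all other entries of $\Lambda$ and $D$ stay fixed. The members of $E$ can be assigned distinct parents in $A^G$.*

**Proof:** Discard the vertices that are not ancestors of $\mathbf O\cup\mathbf K$. Call a *block* a connected component of the graph left after removing all edges out of $\mathbf K$.

On a path within a block, every interior member of $\mathbf K$ is a collider and can be bypassed in the moral graph. If a block contained two indicators, a closest pair would therefore be d-connected given $\mathbf K$ and the other indicators. This contradicts their independence at generic parameters. So each block contains at most one indicator. By the same argument, if $K_j$ is in the block of $x$, then $\Lambda_{xj}$ is not identically zero.

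Let $E$ consist of the indicators whose blocks meet $\mathbf K$. Then $|E|\le3$, and the last claim of (b) follows.

Group the conditional densities of the vertices by block. The factor of a block involves only its own vertices and $\mathbf K$. In the factor of the block of $x$, substitute $tK_j$ for $K_j$. This multiplies by $t$ the coefficients of edges from $K_j$ into the block. If $K_j$ belongs to the block, it also divides the coefficients into $K_j$ by $t$ and its error variance by $t^2$. After normalization we again have a density of $G$.

The law of each indicator given $\mathbf K$ is determined by the factor of its own block. So $\Lambda_{xj}$ is multiplied by $t$, while the other entries and $D$ are unchanged. This proves (a).

If $x\notin E$, its factor integrates to one over its block, so the law of $\mathbf K$ is also unchanged. Rescaling the variable $x$ and then restoring its row changes $D_{xx}$ alone. □

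**Proof of Theorem 4:** Let $h_i\in\mathbb R^3$ be the cross product of $e_i$ with row $a_i$ of $\Lambda^*$. Each $h_i$ is a generic vector with $i$th coordinate zero, so $H=(h_1,h_2,h_3)$ is invertible. Since $\Lambda^*h_i$ vanishes on $J_i$, the graph $A_m$ fits. By (1),

$$\dim A_m=d_0-3(m-1),\qquad \dim T_m=d_0-6(m-1).$$

The difference is $N-6$. Note also that $J_i$ is a maximal set with $\rho(J_i)=2$.

*Step 1: the two possibilities for $A^G$.* Apply Lemma 10. Since $A^G$ fits in the limit, $\rho_{A^G}\ge\rho$. At the parameters used in that lemma and all nearby ones, the rows $J_i$ of $\Lambda$ have rank at most two, by Lemma 8(a). Lemma 11(a) then gives $\rho_{A^G}(J_i)=2$.

There are two kinds of cluster.

- If $\rho_{A^G}(B_i)=1$, then by Lemma 9(a) two zero sets of $A^G$ contain $B_i$.
- If $\rho_{A^G}(B_i)=2$, then $J_i$ is coloop-free. Indeed, removing $a_i$ leaves rank two, and removing a member of $B_i$ leaves rank two even under $\rho$. So some zero set contains $J_i$, and by Lemma 8(c) it equals $J_i$.

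If exactly two clusters are of the second kind, only one zero set remains for the third, which needs two. If exactly one is, the other two clusters lie in both remaining zero sets. Their union then has rank one, contradicting $\rho_{A^G}\ge\rho$.

If none is of the second kind, each cluster has a single parent and these parents are distinct. Then $M(G)\subseteq M(T_m)$, and H2 makes $G$ equivalent to $T_m$. In the remaining case $A^G=A_m$.

*Step 2: if $A^G=A_m$, then $G$ is equivalent to $A_m$.* We show that the triples $(\Lambda,\Phi,D)$ produced by $G$ are Zariski dense among the parameters of $A_m$. Let $\eta$ consist of $\Phi$ together with the rows and residual variances of the indicators in $E$. By Lemma 11(b), it suffices to show that the Zariski closure $\mathcal Y$ of the values of $\eta$ is the whole space. This variety is irreducible, defined over $\mathbb Q$, and invariant under rescaling the $K_j$.

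Take parameters of $G$ whose covariances tend to $\Sigma^*$. By Lemma 8(a), the column spaces of $\Lambda$ tend to $W^*$. Column $i$ vanishes on $J_i$, so after rescaling it tends to $\Lambda^*h_i$. Hence

$$(\Lambda,\Phi,D)\longrightarrow(\Lambda^*H,\ H^{-1}\Phi^*H^{-\top},\ D^*).$$

The limit is a rational function of the generic parameters of $T_m$. So $\mathcal Y$ contains the $\eta$-part of every value of this function, and of its rescalings.

These values are dense among the parameters of $A_m$ whose rows are proportional within each cluster. To see this, take general such parameters and use the three cluster directions as new axes, which gives parameters of $T_m$. Thus $\mathcal Y$ contains the set $\mathcal Y_0$ of all $\eta$ in which members of $E$ from the same cluster have proportional rows.

A cluster has only two parents in $A_m$. By Lemma 11(b), at most one pair of members of $E$ shares a cluster. If there is no such pair, $\mathcal Y_0$ is the whole space. Otherwise $\mathcal Y_0$ is the hypersurface defined by one $2\times2$ determinant. By Lemma 11(a), this determinant does not vanish on $\mathcal Y$. An irreducible variety strictly containing a hypersurface is the whole space. This proves part 1.

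*Step 3: subgraphs.* Let $G$ be a subgraph of a DAG $G^+$ equivalent to $A_m$. Then $G^+$ also fits in the limit, and Step 1 gives a set $\mathbf K$ with $A^{G^+}=A_m$. Regard $G$ as $G^+$ with some coefficients set to zero. The same $\mathbf K$ separates its indicators, and $A^G$ is a subgraph of $A_m$ that fits in the limit. Lemma 8(c) and the maximality of each $J_i$ force $A^G=A_m$. Step 2 now gives part 2. □

### A.3 Improving moves

Call a fitting loading graph $A$ *minimal* if no edge into an indicator can be deleted while preserving the fit. Fix such an $A$, with a basis $w_i=\Lambda^*h_i$ from Lemma 8(b).

By minimality, $Z_i$ is exactly the set of zeros of $w_i$. Moreover $\rho(Z_i)=k-1$. Otherwise some plane in $W^*$ through $w_i$ would vanish on $Z_i$. At least two directions in that plane have a further zero, and at most one lies in the span of the other $w_l$. So an edge could be deleted.

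It follows from (1) that **every fitting graph with fewer edges than $A$ has smaller dimension**. Indeed, $\nu_{A'}(Z'_i)\ge|Z'_i|-(k-1)$ for any $A'$, with equality for $A$.

For a set $S$ of true latents, let $Y(S)$ be the set of indicators whose true parents all lie in $S$. Call $S$ *supported* if $Y(S)$ is coloop-free of rank $|S|$. The empty set is supported, and unions of supported sets are supported.

Let $S_i$ be the largest supported set on which $h_i$ vanishes. By Lemma 9(a), the non-coloops of $Z_i$ span a coordinate subspace, on which $h_i$ must vanish. They therefore form exactly $Y(S_i)$. The remaining set $C_i=Z_i\setminus Y(S_i)$ has $k-1-|S_i|$ elements.

Let $p_1,\dots,p_k$ be the basis dual to $h_1,\dots,h_k$. Say that $i$ is *improvable by $S$, at cost $|S\setminus S_i|$,* if $S$ is supported, $S\supsetneq S_i$, and $p_i\notin\mathbb R^S$.

**Lemma 12** *If $i$ is improvable at cost $c$, then a fitting graph is obtained by adding some number $c'\le c$ of edges at latent $i$ and deleting $c'+1$. Its $i$th zero set contains $Y(S_i)$.*

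**Proof:** The space $\mathbb R^S$, the vector $p_i$ and the rows $C_i$ together span $\mathbb R^k$. Choose $C'\subseteq C_i$ of size $k-1-|S|$ that completes a basis of $\mathbb R^S+\mathbb Rp_i$ to one of $\mathbb R^k$. Let $h$ be orthogonal to $\mathbb R^S$ and to the rows $C'$, with $h\cdot p_i=1$. Then $h$ can replace $h_i$ in the basis, and $\Lambda^*h$ vanishes on the disjoint union $Y(S)\cup C'$.

We have $|C_i\setminus C'|=c$. Also $|Y(S)\setminus Y(S_i)|\ge c+1$, because the rank rises by $c$ and $Y(S)$ has no coloops. So $Y(S)\cup C'$ is larger than $Z_i$ and omits some number $c'\le c$ of its elements. Drop these from $Z_i$ and include $c'+1$ of the new ones. □

**Proof of Theorem 5:** If $A$ is not minimal, delete an edge. If it is minimal and every $h_i$ is a multiple of a coordinate vector, then $A=T$. Otherwise $|S_i|\le k-2$ for some $i$. Since $p_i\cdot h_i=1$, there is $j\notin S_i$ with $p_i(j)\ne0$. Choose $j'\notin S_i\cup\{j\}$. Two pure indicators make $\{j'\}$ supported, so $i$ is improvable by $S_i\cup\{j'\}$ at cost one. Apply Lemma 12. □

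**Proof of Corollary 6:** If $A$ fits, its maximized log-likelihood is within $O_P(1)$ of the unrestricted maximum.

Suppose $A$ does not fit. Let $f(b)$ be the distance from $\Sigma^*$ to the compact set of covariances of $A$ with parameters bounded by $b$. Semidefinite parameters cannot produce $\Sigma^*$ unless they are definite, by the construction in Lemma 8. So $f$ is positive. It is also semialgebraic, and hence $f(b)\ge b^{-\gamma}$ for some $\gamma$ and all large $b$. The sample covariance is within $O_P(n^{-1/2})$ of $\Sigma^*$. With probability tending to one, the loss in log-likelihood is therefore at least a constant times $n/(\log n)^{2\gamma}$, which dominates the penalty.

There are finitely many graphs, and each operation lowers $e(A)$ by one. So with probability tending to one, an operation on a fitting graph raises the score exactly when the result fits. The initial graph fits, and by Theorem 5 the search can stop only at $T$. The counts are immediate. □

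**Proof of Theorem 7, part 1:** Delete edges one at a time, preserving the fit, until the graph is minimal. If the dimension ever drops, the first drop is an improving move of size one. Otherwise we have stayed in the same class. So assume $A$ is minimal and has no improving move of size one to a fitting graph.

Put $g_{lj}=p_l(j)\,h_l(j)$. Since the two bases are dual, every row and every column of $g$ sums to one.

*Step 1: some index is improvable.* Let $F_j$ be the largest supported set avoiding $j$. The non-coloops of the $j$th zero set of $T$ form $Y(F_j)$. If $g_{lj}\ne0$, then $S_l\subseteq F_j$ and $p_l\notin\mathbb R^{F_j}$. If no index is improvable, this forces $S_l=F_j$, and so

$$\sum_l\nu(Y(S_l))=\sum_{l,j}g_{lj}\,\nu(Y(S_l))=\sum_{l,j}g_{lj}\,\nu(Y(F_j))=\sum_j\nu(Y(F_j)).$$

Then $\dim A=\dim T$ by (1). Since $V(T)\subseteq V(A)$, the graphs are equivalent, contrary to hypothesis.

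*Step 2: a counting identity.* For supported $S$, define

$$\delta(S)=k-|S|-\#\{l:S\subseteq S_l\}.$$

This is nonnegative, since the $h_l$ are independent. The columns of $g$ outside $S$ have total $k-|S|$, to which each $l$ with $S\subseteq S_l$ contributes one. Hence

$$\delta(S)=\sum_{l:\,S\not\subseteq S_l}\ \sum_{j\notin S}g_{lj}.\tag{3}$$

A nonzero term in (3) shows that $l$ is improvable by $S\cup S_l$, at cost $|S\setminus S_l|$.

*Step 3: if $i$ is improvable, then $\delta(S_i)\ge1$.* Suppose $\delta(S_i)=0$. Form $A^+$ by shrinking $Z_i$ to $Y(S_i)$. This set still lies in $k-|S_i|$ zero sets, so its rank in $A^+$ is $|S_i|$. No term of (1) changes, and $A^+$ is equivalent to $A$. The graph of Lemma 12 is a fitting subgraph of $A^+$ with smaller dimension. Deleting edges towards it yields an improving move of size one, a contradiction.

*Step 4: the least cost.* Let $\tau\ge1$ be the least cost of any improvement, and let $i$ be improvable. Its cost is at most $k-1-|S_i|$. By Steps 2 and 3, some improvement costs at most $|S_i|$. Therefore

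$$\tau\le|S_i|\le k-1-\tau.\tag{4}$$

For $k=2$ this is impossible, so a move of size one exists. In general, Lemma 12 gives an improving move of size $2\tau+1\le k$. This is at most $r(k)$ unless $k=2\tau+1$ with $\tau\ge2$.

*Step 5: excluding that case.* Suppose $k=2\tau+1$ and $\tau\ge2$. Let $\mathcal F$ be the family of sets $S_i$ with $i$ improvable. By (4), all have size $\tau$. Since no improvement costs less than $\tau$:

$$\text{if } S\in\mathcal F,\ S\not\subseteq S_l \text{ and } p_l\notin\mathbb R^{S\cup S_l},\ \text{ then } S_l\in\mathcal F \text{ and } S_l\cap S=\emptyset.\tag{5}$$

Join two members $S,S'$ of $\mathcal F$ when they are disjoint. Let $j$ be the one latent outside both, and put $y(S',S)=\sum_{l:\,S_l=S'}g_{lj}$. By (3) and (5), $\delta(S)$ is the sum of $y(S',S)$ over the neighbors $S'$ of $S$.

For this $j$, suppose $g_{lj}\ne0$. Applying (5) to $S$ and to $S'$ shows that $S_l$ is $S$, $S'$ or $S\cup S'$. In the last case $h_l$ is a multiple of $e_j$, and $g_{lj}=1$. Column $j$ sums to one, so

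$$y(S,S')+y(S',S)\le1 .$$

Every $\delta(S)$ is at least one. The graph on $\mathcal F$ therefore has at least as many edges as vertices, and contains a cycle.

Take $S=S_i$ on the cycle, with neighbors $S'\ne S''$. Let $Q$ be the other neighbor of $S'$ on the cycle. The sets $S$ and $Q$ are distinct $\tau$-subsets of the complement of $S'$, which has $\tau+1$ elements. As $\tau\ge2$, they intersect. By (5), $p_i\in\mathbb R^{Q\cup S}$, so $p_i$ vanishes on $S'$. Likewise it vanishes on $S''$. But $S'\cup S''$ is the complement of $S$, and $h_i$ vanishes on $S$. Hence $p_i\cdot h_i=0$, a contradiction. □

### A.4 The lower bound

**Proof of Theorem 7, part 2:** We construct $T$ and a fitting $A\ne T$, both satisfying Lemma 9(b), with $\rho(Z_i)=k-1$ for all $i$. Every move must then start from $A$ itself, and $\nu_A(Z_i)=\nu(Z_i)$. By Lemma 8(c), it suffices to prove:

$$\rho(Z')\le k-1\ \text{ and }\ |Z'\,\triangle\,Z_i|<r(k)\quad\Longrightarrow\quad\nu(Z')\le\nu(Z_i).\tag{6}$$

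*The case $k=3$.* Take $T_8$ and $A_8$, which satisfy Lemma 9(b). A set $Z'$ as in (6) meets $B_i$, so it lies in some $B_i\cup\{a_j\}$ or $B_i\cup B_j$. To have $\nu(Z')>\nu(J_i)=m-1$, it must contain two members of another cluster and omit $a_i$. That takes three changes.

*The case $k\ge4$.* Put $t=\lfloor k/2\rfloor-1$, so that $r(k)=2t+1$. Let $T$ have the following disjoint groups of indicators.

| Group | Size of each | True parents |
|---|---|---|
| $P$ | $2k$ | $1,\dots,t$ |
| $Q$ | $2k$ | $t+1,\dots,2t$ |
| $U_j$, for $1\le j\le k$ | $2k$ | all except $j$ |
| $C_i$, for $1\le i\le2t+2$ | $k-1-t$ | all |

The groups $U_j$ ensure H3 and the conditions of Lemma 9(b) for $T$. Define $A$ by

$$Z_i=P\cup C_i\quad(1\le i\le t+1),\qquad Z_i=Q\cup C_i\quad(t+2\le i\le2t+2).$$

If $k$ is odd, let $Z_k=P\cup Q\cup U_k$, as in $T$.

Each $Z_i$ spans a hyperplane under $\rho$. For special values of the rows $C_i$, the normals of these hyperplanes are $e_{t+1},\dots,e_{2t+1}$ in the first group, $e_1,\dots,e_t,e_{2t+2}$ in the second, and $e_k$ for the last when $k$ is odd. So the normals are independent for generic values, and $A$ fits.

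In $A$, the members of $P$ share $t+1$ parents, as do those of $Q$. The members of $C_i$ have every parent except $i$. For $i\le2t+2$, removing any element of $Z_i$ thus leaves $\rho_A$-rank at least $(t+1)+(k-2-t)=k-1$. For odd $k$, the group $U_k$ gives the same conclusion for $Z_k$. So Lemma 9(b) applies to $A$.

Now let $Z_i=P\cup C_i$, and let $Z'$ have rank at most $k-1$ and differ from $Z_i$ in at most $2t$ elements. Then $Z'$ retains more than $t$ members of $P$. By Lemma 9(a), every member of $Z'$ that has all $k$ true parents is a coloop.

- Suppose a non-coloop of $Z'$ lies in some $U_j$. Then $Z'$ spans the $j$th coordinate hyperplane. It has lost all of $C_i$ and gained at least $k-1-t$ elements. This takes at least $2(k-1-t)>2t$ changes.
- Suppose instead that all non-coloops lie in $P\cup Q$, and one lies in $Q$. Then $Z'$ contains at least $t+1$ members of $Q$. Its part in $P\cup Q$ has rank $2t$, so it keeps at most $k-1-2t$ members of $C_i$. This takes at least $(t+1)+t$ changes.

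Both cases are impossible. So all non-coloops lie in $P$, and $\nu(Z')\le\nu(P)=\nu(Z_i)$. The sets $Q\cup C_i$ are symmetric.

Finally, let $k$ be odd and $i=k$. Then $Z'$ retains at least $k-1$ members of $U_k$, which span the hyperplane of $Z_k$. Hence $Z'\subseteq Z_k$ and $\nu(Z')\le\nu(Z_k)$. This proves (6). □
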